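# SDCA without Regularization and without Replacement: Randomly Permuted ADMM Can Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** SDCA can be applied to an unregularized problem by adding a regularizer and moving its center after every pass. If each pass follows a fresh random permutation, the resulting method is randomly permuted ADMM, which was proposed as a remedy for the divergence of multi-block ADMM. We show that the remedy fails. The method diverges exponentially, with probability one, on a smooth and strongly convex problem with three blocks and five variables. The same example shows that reshuffling makes Point-SAGA diverge where independent sampling converges. We also determine, up to a universal constant, the dual step that restores convergence. It is proportional to the inverse condition number for general convex objectives, and it is an absolute constant for quadratic ones. Neither bound depends on the number of blocks.

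## 1 Introduction

This paper is about problems of the form

$$\min_x\ \psi(x):=\sum_{i=1}^n\psi_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^nA_ix_i=b, \tag{1}$$

where every $\psi_i$ is closed and convex. One example is the dual of the unregularized problem $\min_w\frac1n\sum_if_i(w)$. There the constraint $\sum_i\alpha_i=0$ prevents any single dual variable from moving, which is why Stochastic Dual Coordinate Ascent (SDCA) needs a regularizer.

Shalev-Shwartz (2016) removed this need by adding a regularizer and canceling it with a concave loss. That paper accelerates the method with a second regularizer, whose center moves, and its analysis assumes independent sampling. Implementations usually follow a random permutation in each pass instead (SDCA-Perm; Shalev-Shwartz & Zhang, 2013).

Combining a moving center with random permutations gives exactly the randomly permuted alternating direction method of multipliers (RP-ADMM) of Sun et al. (2020), first circulated in 2015. With a fixed order, ADMM can diverge when $n\ge3$ (Chen et al., 2016). Sun et al. showed that random permutations make the *expected* iterate converge on linear systems, and proposed the method for constrained convex problems in general. To our knowledge, its convergence on such problems has remained open. We prove three results.

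1. **RP-ADMM can diverge.** For every penalty and every dual step $\gamma\in(0,2)$, including the standard $\gamma=1$, there is a smooth and strongly convex three-block problem on which the iterates grow exponentially almost surely.
2. **The safe dual step is $\Theta(\mu)$.** Here $\mu$ is a normalized growth constant of the augmented Lagrangian. If $\gamma\le\mu/1000$, the method converges almost surely for any convex $\psi_i$ and any $n$. Our divergent examples have $\gamma=O(\mu)$.
3. **Quadratics are exceptional.** For quadratic objectives, $\gamma\le1/1000$ gives linear convergence in mean square, whatever the conditioning.

**Related work:** For nonsingular square systems, Sun et al. (2020) bound the convergence time of the expected iterate by $O(n\frac{\lambda_{\rm avg}}{\lambda_{\min}}\log\frac1\epsilon)$ passes. Chen et al. (2019) extend convergence in expectation to quadratic objectives. Mihić et al. (2021) give a spectral condition for almost sure convergence on quadratics, and show that a different method, which also regroups the blocks at random, can diverge. Hong & Luo (2017) prove convergence of cyclic ADMM under an error bound when the dual step is sufficiently small. Like them, we charge the dual step to the decrease of the augmented Lagrangian.

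Independent sampling with a dual step after every block gives convergent methods (Defazio, 2016; Chambolle et al., 2018; Gao et al., 2019). Moving the center of SDCA's regularizer appears in Frostig et al. (2015). Recent work on permutations in unconstrained problems includes Liu (2026) for SGD and the preprint arXiv:2612.09654 for coordinate descent. We claim no novelty for the single-pass estimates in Lemma 3, which use the stability technique of Nagaraj et al. (2019) and Sherman et al. (2021). Our counterexample builds on the classical fact that switching between neutrally stable oscillators can be unstable (Liberzon, 2003).

## 2 SDCA and ADMM without Replacement

Section 2.1 defines the algorithm and relates it to SDCA. Section 2.2 states the divergence result, and Sections 2.3 and 2.4 give the convergence results.

### 2.1 The algorithm

For a penalty $\beta>0$, the augmented Lagrangian is

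$$\mathcal L(x,y)=\psi(x)+y^\top(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

We write $r=Ax-b$ and $w=y+\beta r$. We assume that (1) has a solution and a Lagrange multiplier $y^*$, and that the block minimizations below are attained.

> **Algorithm 1: Randomly Permuted ADMM**
>
> **Goal:** Solve (1)
>
> **Input:** Penalty $\beta$, dual steps $\gamma_1,\dots,\gamma_n$, initial $x\in\operatorname{dom}\psi$ and $y$
>
> **For** each pass, draw an independent uniform permutation $\pi$ of $[n]$
>
> &emsp;**For** $t=1,\dots,n$
>
> &emsp;&emsp;Minimize $\mathcal L(x,y)$ over the block $x_{\pi(t)}$
>
> &emsp;&emsp;$y\leftarrow y+\gamma_t\beta(Ax-b)$

A superscript $k$ denotes the value after $k$ passes. We consider two schedules with total step $\gamma$.

- The *end-of-pass* schedule has $\gamma_n=\gamma$ and $\gamma_t=0$ otherwise. With $\gamma=1$ this is the method of Sun et al.
- The *every-step* schedule has $\gamma_t=\gamma/n$.

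Take $\psi_i(\alpha_i)=f_i^*(-\alpha_i)$, $A_i=I$ and $b=0$. A block minimization is then an SDCA step for

$$\frac1n\sum_if_i(w)+\frac1{2\beta n}\|w-y\|^2,$$

and $w=y+\beta\sum_i\alpha_i$ is the usual primal-dual relation. The end-of-pass schedule runs one pass of SDCA-Perm and moves the center by $y\leftarrow y+\gamma(w-y)$.

Under the every-step schedule with $\gamma=1$, the values of $w$ after consecutive block updates satisfy

$$w^+=\operatorname{prox}_{\beta f_i}\Big(w-\beta\alpha_i+\tfrac\beta n\sum_j\alpha_j\Big),\qquad-\alpha_i^+\in\partial f_i(w^+).$$

This is Point-SAGA (Defazio, 2016) with step size $\beta$.

We measure error by $\Delta(x)=\mathcal L(x,y^*)-\min_z\mathcal L(z,y^*)$. Since $\Delta(x)\ge\frac\beta2\|r\|^2$, convergence of $\Delta$ to zero implies convergence of both the residual and the objective value. The problem has *growth* $\mu\in(0,1]$ if for every $x$ there is a solution $x^*$ with

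$$\Delta(x)\ge\frac{\mu\beta}2\sum_i\|A_i(x_i-x_i^*)\|^2. \tag{2}$$

For SDCA with $L$-smooth convex losses, (2) holds with $\mu=\min\{1,1/(\beta L)\}$.

### 2.2 Divergence

**Theorem 1.** *For every $\bar\gamma\in(0,2)$ there is $c>0$ with the following property. Fix $\beta>0$, $\gamma\in(0,\bar\gamma]$ and either schedule. There is an instance of (1) with three blocks, five variables and three constraints such that:*

- *every $\psi_i$ is smooth, strongly convex and piecewise quadratic, and every $A_i$ has full column rank;*
- *the unique primal-dual solution is zero, and the problem has growth $c\gamma$;*
- *from every point of a nonempty open set, Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\frac1k\log\|x^k\|\ge c\gamma\quad\text{almost surely.}$$

*The same bound holds for $y^k$ and $w^k$.*

Translating the variables and adding a linear term moves any starting point to zero, so the usual initialization does not help.

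The mechanism is as follows. On an ill-conditioned problem, a primal variable and a multiplier oscillate slowly with very little damping. The speed of the primal variable is the average response of two blocks to opposite forces. With probability $1/3$ the third block is visited between them, so this speed depends on the curvature of the third block. We make that curvature depend on the phase of the oscillation, and the oscillation then gains energy in every revolution. Under independent sampling, the expected move of a block depends only on the current force on it, and the effect disappears.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds whenever $\eta L\ge C$. There are three convex $L$-smooth functions on $\mathbb R^3$ with strongly convex average, and an initialization, for which Point-SAGA with step size $\eta$ diverges exponentially almost surely under random permutations, and converges almost surely under independent uniform sampling.*

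### 2.3 The largest safe dual step

**Theorem 2.** *Assume that the problem has growth $\mu$, and run Algorithm 1 with the end-of-pass schedule and $0<\gamma\le\mu/1000$. Then*

$$\sum_{k\ge0}\mathbb E[\Delta(x^k)]\le\frac{3\Delta(x^0)+9\|y^0-y^*\|^2/\beta}{\gamma}.$$

*In particular, $\Delta(x^k)\to0$ almost surely.*

No smoothness is assumed. Conversely, Theorem 1 with $\bar\gamma=1$ shows that every $\gamma\in[\mu/c,1]$ fails on some problem with growth $\mu$. The threshold is therefore $\Theta(\mu)$.

### 2.4 The quadratic case

Let $\psi$ be a convex quadratic with Hessian $H$, which here need not be block diagonal. Assume that the primal-dual solution is unique, that is, $S=H+\beta A^\top A\succ0$ and $A$ has full row rank. A change of variables inside each block does not affect the algorithm, so we take the diagonal blocks of $S$ to be identities. Write $\|x\|_S^2=x^\top Sx$, and define

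$$\lambda=\min\big\{\lambda_{\min}(S),\ \lambda_{\min}(\beta A(I+S)^{-1}A^\top)\big\},\qquad C_k=\|x^k-x^*\|_S^2+\tfrac1\beta\|y^k-y^*\|^2 .$$

**Theorem 3.** *With the end-of-pass schedule and $0<\gamma\le1/1000$,*

$$\mathbb E[C_k]\le\frac{36}\lambda\Big(1-\frac{\gamma\lambda}6\Big)^kC_0 .$$

*In particular, the iterates converge almost surely.*

For a square linear system with scalar blocks and unit columns, $\lambda\ge\lambda_{\min}(A^\top A)/2$. Taking $\gamma=1/1000$ gives $\tilde O(\lambda_{\rm avg}/\lambda_{\min})$ passes. At the price of a smaller dual step, this saves a factor of $n$ over Sun et al. and bounds the iterates themselves rather than their mean.

## 3 Proofs

Dividing $\psi$ and $y$ by $\beta$ leaves the primal iterates unchanged, so we take $\beta=1$.

### 3.1 Proof of Theorem 1

**The instance.** We will choose $\omega\in(0,\frac12]$ and then a small $h>0$, both depending only on $\bar\gamma$. Constants in $O(\cdot)$ depend only on $\bar\gamma$, and never on $h$ or $\gamma$. Set

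$$\rho=h^2\gamma,\qquad\sigma=h^3\gamma .$$

The blocks are two scalars $x_1,x_2$ and a vector $u=(u_0,u_1,u_2)$. Their objectives are

$$\psi_1(z)=\psi_2(z)=\tfrac{h\sigma}2z^2,\qquad\psi_3(u)=\tfrac12\|u\|^2+\tfrac12\sum_{j=1}^2\big[(u_j+u_0)_+^2+(u_j-u_0)_+^2\big].$$

With $p=x_1-x_2$, the constraints are $r_0=r_1=r_2=0$, where

$$r_0=x_1+x_2+\omega u_0,\qquad r_1=\sqrt\gamma\,h^2(hp-u_1),\qquad r_2=\rho p-u_2 .$$

The matrix $A_3$ is invertible, and the unique primal-dual solution is zero. For small $h$ we have $\|A_i\|^2\le2$, so (2) holds with $\mu=h^4\gamma/2$.

Let $Y=y_1/\sqrt\gamma$ and $R=\sqrt{p^2+Y^2}$. The pair $(p,Y)$ is the slow oscillator. Let $\varphi(z)=z+2z_+$, whose slopes lie in $[1,3]$. We have $|\partial_j\psi_3(u)-\varphi(u_j)|\le|u_0|$ for $j=1,2$, and $|u_0|\le|\partial_0\psi_3(u)|\le5|u_0|$. The remaining variables are described by

$$E=(y_0,\ r_0,\ u_0,\ d_1,\ d_2,\ r_2),\qquad d_1=\varphi(u_1)-\rho Y,\qquad d_2=y_2-\varphi(\rho p).$$

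The partial derivatives of $\mathcal L$ in $x_1$ and $x_2$ are $h\sigma x_i+w_0\pm(\sqrt\gamma h^3w_1+\rho w_2)$, and $w_1=\sqrt\gamma(Y+h^3p-h^2u_1)$. If $\|E\|_\infty\le\rho R$, then $x_1,x_2=O(R)$ and $u_1,w_2=O(\rho R)$. Since $\rho^2\le2h\sigma$, every such state satisfies

$$\begin{aligned}
\partial_{x_1}\mathcal L&=w_0+\sigma Y+O(h\sigma R),\\
\partial_{x_2}\mathcal L&=w_0-\sigma Y+O(h\sigma R),\\
\partial_{u_0}\mathcal L&=\partial_0\psi_3(u)+\omega w_0,\\
\partial_{u_1}\mathcal L&=d_1+O(|u_0|+h\sigma R),\\
\partial_{u_2}\mathcal L&=-s\,r_2-d_2+O(|u_0|)\quad\text{for some }s\in[2,4].
\end{aligned} \tag{3}$$

In such a state, a dual step of size $\gamma_t$ changes $Y$ by

$$\tfrac{\gamma_t}\gamma\big(\sigma p+O(h\sigma R)\big). \tag{4}$$

We start anywhere in the open set $\{\|E\|_\infty<\sigma R\}$. It contains the point $x_1=-x_2=\frac12$, $u=(0,0,\rho)$, $y=(0,0,3\rho)$.

**Lemma 1.** *For suitable $\omega$ and all small $h$, the following holds for every sequence of permutations. Every state satisfies $\|E\|_\infty=O(\sigma R)$, and every block update or dual step changes $p$ and $Y$ by $O(\sigma R)$.*

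**Proof.** Suppose that $\|E\|_\infty\le B\sigma R$ in all states before the current one. We show that the current state satisfies $\|E\|_\infty\le C\sigma R$, where $C\ge1$ does not depend on $B$, provided that $h$ is small in terms of $B$. Taking $B=C$ then closes the induction. We write $O_B$ when a constant may depend on $B$.

Each block subproblem is $1$-strongly convex, so a block moves by at most the norm of its partial gradient. By (3) and (4), each operation so far has changed $x,y_0,Y,y_2$ by $O_B(\sigma R)$. Hence $R$ changes by a factor $1+O_B(h^3\gamma)$ per operation. Also, $\|E\|_\infty=O_B(\sigma R)\le\rho R$ in the current state, so (3) applies there too.

*The variables $y_0,r_0,u_0$.* Let $c_0=1-\bar\gamma/2$, so that $|1-\Gamma|\le1-c_0\Gamma$ for $\Gamma\in[0,\bar\gamma]$. Let $U$ be the largest value of $|u_0|/(\sigma R)$ so far, including the current state. Call an update of $x_1$ or $x_2$ a scalar update.

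Just after a scalar update, (3) gives $r_0=-y_0+O(\sigma R)$. Until the next one, $r_0$ changes only through $\omega u_0$. Dual steps of total size $\Gamma$ in this interval therefore act as

$$y_0\mapsto(1-\Gamma)y_0+\Gamma\cdot O\big((1+\omega U)\sigma R\big).$$

Consecutive scalar updates are at most three steps apart, so $\Gamma\le\gamma$. Every second interval contains the end of a pass, and so has $\Gamma\ge\gamma/3$. Over two intervals, the ratio $|y_0|/(\sigma R)$ is thus multiplied by at most

$$(1-c_0\gamma/3)(1+O_B(h^3\gamma))\le1-c_0\gamma/4$$

and increased by $O(\gamma(1+\omega U))$. The ratio is $O(1+\omega U)$ up to the first scalar update. It follows that $y_0,r_0,w_0=O((1+\omega U)\sigma R)$ throughout, with a constant independent of $\omega$ and $B$.

Just after an update of $u$ we have $|u_0|\le\omega|w_0|$, and these updates are at most five steps apart. Hence $U\le2+O(\omega(1+\omega U))$. We fix $\omega$ small enough for this to imply $U=O(1)$.

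*The variables $d_1,d_2,r_2$.* Just after an update of $u$, (3) gives $d_1=O(\sigma R)$ and $r_2=-d_2/s+O(\sigma R)$. Until the next update of $u$, the quantities $d_1$, $r_2$ and $\varphi(\rho p)$ change by $O_B(\rho\sigma R)\le\gamma\sigma R$. Dual steps of total size $\Gamma$ therefore act as

$$d_2\mapsto(1-\Gamma/s)\,d_2+O(\gamma\sigma R).$$

Over a full interval, $\Gamma/s\in[\gamma/12,\gamma]$. All three quantities are $O(\sigma R)$ up to the first update of $u$. The contraction argument above now shows that they remain $O(\sigma R)$. ∎

Let $g=\gamma_1=\gamma_2$, which is $0$ or $\gamma/3$. For $m=0,1,2$ define

$$q(j)=3+\frac{4g}3-\frac{(1+g)^2}3\,j,\qquad j_m=\frac{\omega^2}{1+2m+\omega^2},\qquad q_m=q(j_m).$$

**Lemma 2.** *Let a pass take $(p,Y)$ to $(p',Y')$. Conditioned on the state at its start,*

$$Y'-Y=\sigma p+O(h\sigma R),\qquad\mathbb E[p'-p]=-q\,\sigma Y+O(h\sigma R)$$

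*for some $q\in[2,5]$. There is a constant $C_1$ such that $q=q_m$ whenever $\min\{|p|,|Y|\}\ge C_1hR$, where $m$ is the number of positive entries of $(p,Y)$.*

**Proof.** The first claim follows from (4) and Lemma 1. For the second, write $\approx$ for equality up to $O(h\sigma R)$.

Pair each permutation that visits $x_1$ before $x_2$ with the permutation that swaps them. Let $a<b$ be the positions of the scalar updates, and let $\delta_a,\delta_b$ be the resulting increments of $x_1+x_2$. Write $[z]$ for the value of $z$ in the first run minus its value in the second. The two values of $p'-p$ add up to $[\delta_a]-[\delta_b]$.

The runs agree before step $a$. By (3), $[w_0]\approx-2\sigma Y$ just after update $a$, and $[w_0]\approx2\sigma Y$ just after update $b$. Since $w_0=y_0+x_1+x_2+\omega u_0$, we get $[\delta_a]\approx-2\sigma Y$ and

$$[\delta_a]-[\delta_b]\approx-6\sigma Y+[y_0]+\omega[u_0], \tag{5}$$

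where the last two terms are evaluated at update $b$.

For the two pairs with $b=a+1$, we have $[u_0]=0$ and $[y_0]\approx-2g\sigma Y$. So (5) is $\approx-(6+2g)\sigma Y$.

In the remaining pair, $u$ is updated in between. It minimizes a fixed $1$-strongly convex function plus a linear term with coefficients

$$\big(\omega(y_0+x_1+x_2),\ -\rho(Y+h^3p),\ -(y_2+\rho p)\big).$$

Between the runs, the first coefficient differs by $\approx-2\omega(1+g)\sigma Y$, and the other two differ by $O(\rho\sigma R)\approx0$. The minimizer is $1$-Lipschitz in the coefficients, so

$$\omega[u_0]\approx2j(1+g)\sigma Y\quad\text{for some }|j|\le\omega^2 .$$

At update $b$ we have $[y_0]\approx-4g\sigma Y+g\omega[u_0]$. So (5) is $\approx-(6+4g-2j(1+g)^2)\sigma Y$. Adding the three pairs and dividing by six gives $q=q(j)\in[2,5]$.

Finally, Lemma 1 gives $\varphi(u_1)=\rho Y+O(\sigma R)$, $u_2=\rho p+O(\sigma R)$ and $u_0=O(\sigma R)$ throughout the pass. Suppose that $\min\{|p|,|Y|\}\ge C_1hR$ with $C_1$ large. Then $u_1,u_2$ have the signs of $Y,p$ and exceed $u_0$ in absolute value, so $\partial_0\psi_3(u)=(1+2m)u_0$. The update solves $(1+2m+\omega^2)u_0=-\omega(y_0+x_1+x_2)$, which gives $j=j_m$. ∎

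**The potential.** The sequence $j_m$ is strictly convex in $m$, and

$$q_1-\sqrt{q_0q_2}\ \ge\ q_1-\frac{q_0+q_2}2\ \ge\ \frac{j_0+j_2-2j_1}6>0 .$$

Hence $\zeta=\frac1{2\pi}\log\frac{q_1^2}{q_0q_2}$ is bounded below by a positive constant that depends only on $\omega$.

Let $\theta\in[0,2\pi]$ be the polar angle of $(p,Y)$, and define

$$\Lambda(p,Y)=\log\big(K(p^2+q_mY^2)\big)+\zeta\theta,$$

where $m$ and $K$ depend on the quadrant:

| signs of $(p,Y)$ | $(+,+)$ | $(-,+)$ | $(-,-)$ | $(+,-)$ |
|---|---|---|---|---|
| $m$ | $2$ | $1$ | $0$ | $1$ |
| $K$ | $1$ | $q_2/q_1$ | $q_2/q_1$ | $q_0q_2/q_1^2$ |

The values of $K$ make $\Lambda$ continuous across three half-axes, and the choice of $\zeta$ makes it continuous across the fourth. The gradient of the logarithm is $(2p,2q_mY)/(p^2+q_mY^2)$, which does not depend on $m$ on the axes. So $\Lambda$ is continuously differentiable away from zero, and its Hessian is $O(R^{-2})$ in each quadrant. Also, $\Lambda=2\log R+O(1)$.

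By Lemma 1, a pass changes $\Lambda$ by $O(\sigma)$. Taylor's theorem and Lemma 2 show that the conditional expectation of this change is

$$\sigma\,\frac{2pY(q_m-q)}{p^2+q_mY^2}+\sigma\zeta\,\frac{p^2+qY^2}{R^2}+O(h\sigma).$$

The first term vanishes unless $\min\{|p|,|Y|\}<C_1hR$, in which case it is $O(h\sigma)$. The second term is at least $\sigma\zeta$. We fix $h$ small enough that the total is at least $\sigma\zeta/2$.

The strong law for martingales with bounded increments now gives

$$\liminf_k\frac1k\log R^k\ge\frac{\zeta h^3\gamma}4\quad\text{almost surely.}$$

By Lemma 1, each of $\|x\|,\|y\|,\|w\|$ is at least a constant times $\rho R$ in every state. To see this, use the coordinates $p,y_2,w_2$ when $|p|\ge|Y|$, and $u_1,y_1,w_1$ otherwise. This proves the theorem. ∎

### 3.2 Proof of Corollary 1

Take the instance above with $\gamma=1$ and the every-step schedule. Let $f_i(w)=\psi_i^*(-A_i^\top w)$ and $\alpha_i=A_ix_i$, where $x_3=u$. Each $f_i$ is convex and $C$-smooth with $C=2/h^4$. The function $f_3$ is strongly convex, because $\psi_3$ is smooth and $A_3$ is invertible.

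After block $i$ is updated, $\nabla\psi_i(x_i)=-A_i^\top w$, and so $\alpha_i=-\nabla f_i(w)$. Thus $(w,\alpha)$ follows Point-SAGA with step size $1$, and Theorem 1 gives divergence. For step size $\eta$, use the functions $f_i/\eta$, which are $L$-smooth.

For independent sampling we recall the standard argument. Let $\tilde w=w+r/3$. An update of block $i$ satisfies $w^+-\alpha_i^+=\tilde w-\alpha_i$, so

$$\|w^+\|^2+\|\alpha_i^+\|^2+2\nabla\psi_i(x_i^+)^\top x_i^+=\|\tilde w\|^2-2\tilde w^\top\alpha_i+\|\alpha_i\|^2 .$$

The mean of $\|\tilde w\|^2-2\tilde w^\top\alpha_i$ over a uniform $i$ is $\|w\|^2-\|r/3\|^2$. Hence $\|w\|^2+\sum_j\|\alpha_j\|^2$ is a nonnegative supermartingale, and the terms $\nabla\psi_i(x_i^+)^\top x_i^+$ are almost surely summable. Strong convexity gives $x\to0$, and so $w\to0$ along the visits to block 3. The limit of the supermartingale is therefore zero. ∎

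### 3.3 Proof of Theorem 2

By adding linear terms and constants to the $\psi_i$, we may assume that $y^*=0$ and $\min\psi_i=0$. Then $\Delta(x)=\psi(x)+\frac12\|r\|^2$. Write $|x|^2=\sum_i\|A_ix_i\|^2$.

Consider a pass that starts at $(x,y)=(x^k,y^k)$ and ends at $x'=x^{k+1}$. Define

$$e_i(w)=\max_{z_i}\Big\{\psi_i(x_i)-\psi_i(z_i)+w^\top A_i(x_i-z_i)-\tfrac12\|A_i(x_i-z_i)\|^2\Big\}.$$

This function is nonnegative and convex. It is $1$-smooth, because $e_i-\frac12\|\cdot\|^2$ is a partial maximum of a jointly concave function. Updating block $i$ decreases $\mathcal L$ by $e_i(w)$ and replaces $w$ by $w-\nabla e_i(w)$. So Lemma 3 applies, with $w_0=y+r$ and $w_n=y+r^{k+1}$. The sum of the $e_i$ is

$$\mathcal E(w)=\max_z\Big\{\psi(x)-\psi(z)+w^\top A(x-z)-\tfrac12|x-z|^2\Big\}. \tag{6}$$

Let $\hat D=\mathcal L(x,y)-\mathcal L(x',y)$. Since $\|\nabla e_i\|^2\le2e_i$, we have $\frac12|x-x'|^2\le\hat D$. Let $\bar w$ be a uniformly random one of $w_0,\dots,w_{n-1}$, and set

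$$D_k=\mathbb E\hat D,\qquad\Delta_k=\mathbb E\Delta(x^k),\qquad V_k=\tfrac12\mathbb E\|\bar w-w_0\|^2 .$$

Lemma 3 gives $\mathbb E\mathcal E(\bar w)\le3D_k$ and $\mathbb E\|w_n-\bar w\|^2\le2D_k$.

**One pass.** Take $z=x+\frac\mu2(x^*-x)$ in (6). Convexity and (2) give

$$\tfrac2\mu\mathcal E(\bar w)\ \ge\ \psi(x)+\bar w^\top r-\tfrac12\Delta(x)\ \ge\ y^\top r+\tfrac12\Delta(x)-\tfrac12\|\bar w-w_0\|^2 .$$

Therefore,

$$\mathbb E[y^\top r]\le-\tfrac12\Delta_k+\tfrac6\mu D_k+V_k. \tag{7}$$

**Bounding $V_k$ by the next pass.** Let $\mathcal E'$ be (6) with $x'$ in place of $x$, and let $\ell(w)=\frac12\|w-w_0\|^2-\frac12\|w-w_n\|^2$. Expanding the squares gives

$$\psi(x')-\psi(x)+w^\top A(x'-x)=\ell(w)-\hat D .$$

It follows that

$$\ell(w)-2\hat D\ \le\ \mathcal E'(w)\ \le\ \ell(w)+2\mathcal E(w). \tag{8}$$

For the left inequality, take $z=x$. For the right one, use $\frac12|x'-z|^2\ge\frac14|x-z|^2-\hat D$, and evaluate the expression in (6) at $(x+z)/2$.

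The next pass starts at $w_n+\gamma r^{k+1}$. Let $\bar w'$ be a uniformly random one of its first $\lceil n/6\rceil$ points, counting the starting point. By Lemma 3(a), $\mathbb E\mathcal E'(\bar w')\le8D_{k+1}$. By (8), $\mathbb E\mathcal E'(\bar w)\le V_k+6D_k$. Lemma 3(b), applied conditionally on the first pass and on $\bar w$, gives

$$\mathbb E\|\bar w'-\bar w\|^2\le\mathbb E\|w_n+\gamma r^{k+1}-\bar w\|^2+\tfrac16\mathbb E\mathcal E'(\bar w)\le5D_k+\tfrac16V_k+4\gamma^2\Delta_{k+1}.$$

By Young's inequality,

$$\ell(\bar w')=\ell(\bar w)+(\bar w'-\bar w)^\top(w_n-w_0)\ge\tfrac14\|\bar w-w_0\|^2-\|\bar w-w_n\|^2-\tfrac32\|\bar w'-\bar w\|^2 .$$

On the other hand, (8) gives $\mathbb E\ell(\bar w')\le8D_{k+1}+2D_k$. Combining the last three bounds yields

$$V_k\le46D_k+32D_{k+1}+24\gamma^2\Delta_{k+1}. \tag{9}$$

**The potential.** Let $z^k=y^k-\gamma r^k$, so that $z^{k+1}=y^k$. Then

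$$\mathcal L(x^{k+1},z^{k+1})=\mathcal L(x^k,z^k)+\gamma\|r\|^2-\hat D,\qquad\|z^{k+1}\|^2\le\|z^k\|^2+2\gamma y^\top r. \tag{10}$$

Define $\Phi_k=\mathbb E[\mathcal L(x^k,z^k)+4\|z^k\|^2]$. From (7), (9), (10) and $\gamma\le\mu/1000$,

$$\Phi_{k+1}\le\Phi_k-2\gamma\Delta_k-\tfrac12D_k+0.26D_{k+1}+\gamma\Delta_{k+1}.$$

So $\Phi'_k=\Phi_k-0.26D_k-\gamma\Delta_k$ satisfies $\Phi'_{k+1}\le\Phi'_k-\gamma\Delta_k$.

It remains to check that $\Phi'_k\ge0$. Young's inequality gives $\Phi_k\ge\frac12\Delta_k+3\mathbb E\|z^k\|^2$. Since $\mathcal L(\cdot,y)\ge-\frac12\|y\|^2$, we also have

$$\hat D\le\psi(x)+\tfrac12\|z^k+(1+\gamma)r\|^2\le1.6\Delta(x)+1.5\|z^k\|^2 .$$

Hence $\Phi'_k\ge0$, and $\gamma\sum_k\Delta_k\le\Phi_0\le3\Delta_0+9\|y^0\|^2$. ∎

### 3.4 Proof of Theorem 3

Translate the solution to zero, so that $\mathcal L(x,y)=\frac12\|x\|_S^2+y^\top Ax$. Let $N=I+S$, and let $v=Sx+A^\top y$ be the gradient at the start of a pass. Let $\delta^t$ be the displacement after $t$ block updates, and let $\delta=\delta^n$.

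Each update decreases $\mathcal L$ by half the squared length of its step. Hence $\|\delta^t\|_N^2=-2v^\top\delta^t$. This implies

$$\|\delta\|_N^2\le4\|v\|_{N^{-1}}^2,\qquad\|v\|_{N^{-1}}=\|v+N\delta^t\|_{N^{-1}}\le\|v+S\delta^t\|+\|\delta\| .$$

Factor $S=B^\top B$, and apply Lemma 3(a) to $e_i(w)=\frac12\|B_i^\top w+v_i\|^2$ with $w_t=B\delta^t$. For a uniform $t\in\{0,\dots,n-1\}$ it gives $\mathbb E\|v+S\delta^t\|^2\le3\mathbb E\|\delta\|^2$. Therefore,

$$\|v\|_{N^{-1}}^2\le(1+\sqrt3)^2\,\mathbb E\|\delta\|^2\le7.5\,\mathbb E\|\delta\|^2 . \tag{11}$$

We have $\delta=-T_\pi^{-1}v$, where $T_\pi$ is the block lower triangular part of $S$ in the order $\pi$. Reversing $\pi$ transposes $T_\pi$, so $Q=\mathbb E[T_\pi^{-1}]$ is symmetric, as in Sun et al. (2020). By (11),

$$v^\top Qv=\tfrac12\mathbb E\|\delta\|_N^2\ge\tfrac1{15}\|v\|_{N^{-1}}^2\quad\text{for every }v .$$

Thus $G=Q^{-1}$ satisfies $0\prec G\preceq15N$, and

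$$\mathbb E\|x+\delta\|_G^2\le\|x\|_G^2-2\|x\|_S^2-2y^\top Ax+60\|v\|_{N^{-1}}^2 . \tag{12}$$

This step requires $G$ to be the same at every point, which is the property that fails in Theorem 1.

Let $z=y-\gamma Ax$ and $\Phi=\mathcal L(x,z)+\|z\|^2+\gamma\|x\|_G^2$. The relations (10) hold with $\hat D=\frac12\|\delta\|^2$. Combine them with (11), (12) and $\|Ax\|\le\|x\|_S$. The terms in $y^\top Ax$ cancel, and we obtain

$$\mathbb E\Phi^+\le\Phi-\gamma\|x\|_S^2-\big(\tfrac1{15}-60\gamma\big)\|v\|_{N^{-1}}^2\le\Phi-\gamma M,\qquad M:=\|x\|_S^2+\|v\|_{N^{-1}}^2 .$$

Since $A^\top z=v-Sx-\gamma A^\top Ax$ and $AN^{-1}A^\top\preceq I$,

$$\lambda\|z\|^2\le\|A^\top z\|_{N^{-1}}^2\le\big(\|v\|_{N^{-1}}+(1+\gamma)\|x\|_S\big)^2\le3M .$$

Using also $\lambda\le1$ and $N\preceq\frac2\lambda S$, we get

$$\tfrac16\big(\|x\|_S^2+\|z\|^2\big)\le\Phi\le\tfrac{1.03}\lambda\|x\|_S^2+\tfrac32\|z\|^2\le\tfrac6\lambda M .$$

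Hence $\mathbb E\Phi^+\le(1-\gamma\lambda/6)\Phi$. The last display also gives $C_k\le12\Phi_k$ and $\Phi_0\le3C_0/\lambda$, which proves the bound. Almost sure convergence follows from $\sum_k\mathbb E[C_k]<\infty$. ∎

### 3.5 Technical Lemma

**Lemma 3.** *Let $e_1,\dots,e_n$ be nonnegative, convex and $1$-smooth, with sum $\mathcal E$. For a uniform permutation $\pi$, let $w_t=w_{t-1}-\nabla e_{\pi(t)}(w_{t-1})$ and $D=\mathbb E\sum_te_{\pi(t)}(w_{t-1})$. For $1\le m\le n$, let $\tau_m$ be uniform on $\{0,\dots,m-1\}$ and independent of $\pi$. Then:*

*(a) $\mathbb E\mathcal E(w_{\tau_m})\le(\frac nm+2)D$.*

*(b) For every fixed $v$, $\mathbb E\|w_{\tau_m}-v\|^2\le\|w_0-v\|^2+\frac{m-1}n\mathcal E(v)$.*

*(c) $\mathbb E\|w_n-w_{\tau_n}\|^2\le2D$.*

**Proof.** Let $a_t=\mathbb Ee_{\pi(t)}(w_{t-1})$. Smoothness and nonnegativity give $\|\nabla e_i\|^2\le2e_i$, so $\sqrt{2e_i}$ is $1$-Lipschitz. The maps $w\mapsto w-\nabla e_i(w)$ are nonexpansive.

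For $s\le t$, let $\hat w$ be the result of the first $t$ steps with step $s$ omitted. Then $\|w_t-\hat w\|\le\sqrt{2e_{\pi(s)}(w_{s-1})}$. The pair $(\pi(s),\hat w)$ has the same law as $(\pi(t),w_{t-1})$. Hence $\mathbb Ee_{\pi(s)}(w_t)\le2a_t+2a_s$.

For $s>t$, exchangeability gives $\mathbb Ee_{\pi(s)}(w_t)=a_{t+1}$. Thus

$$\mathbb E\mathcal E(w_t)\le(n-t)a_{t+1}+2ta_t+2\sum_{s\le t}a_s .$$

In the sum over $t<m$, each $a_s$ has coefficient at most $n+2m$. This proves (a).

Convexity and $\|\nabla e_i\|^2\le2e_i$ give $\|w_t-v\|^2\le\|w_{t-1}-v\|^2+2e_{\pi(t)}(v)$ for every $v$. Summing and averaging proves (b). Taking $v=w_t$ and summing over the later steps gives $\mathbb E\|w_n-w_t\|^2\le2(n-t)a_{t+1}$, which proves (c). ∎

## 4 Summary

Random permutations do not make multi-block ADMM convergent, and they can destabilize a variance-reduced method that converges under independent sampling. Convergence is restored by a dual step of order $\mu$, and this order cannot be improved. For quadratics, a universal step is enough.

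We have not optimized the constants, and three questions remain. Theorem 3 does not cover the standard step $\gamma=1$, for which almost sure convergence on all quadratics is still undecided here. Our example can be written as a quadratic program with inequality constraints but uses curvature, so it does not settle linear programs. It also uses three blocks, and we do not know whether two randomly ordered blocks always converge.
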